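# From Linear to Quadratic: The Memory Threshold of Background SHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Background SHAP explains $n$ predictions of a decision tree ensemble against $m$ background rows. Woodelf does this in time linear in $n+m$ by summarizing the background in $K$ counters, one for each leaf and decision pattern. We determine how far this summary can be shrunk when the background remains available for random, read-only access. Our lower bounds are unconditional and hold for randomized algorithms.

Fix an ensemble with $T$ trees and a linear metric, both with rational values. We assign them a rank $R\le (K-T)/3$. Suppose that explanations are emitted in input order, with error at most $\varepsilon$, using $S$ bits of memory. Apart from $O(n+m)$ reads in total, the optimal number of reads per explanation is
$$\min\{m,\ \delta^{-2}4^{-S/R}\},\qquad \delta=\max\{\varepsilon,1/m\},$$
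up to $O(\log nm)$ bits of memory and constants that depend on the ensemble and metric.

For Shapley values, $R=(K-T)/3$ whenever no feature is tested twice and sibling leaves differ. For exact in-order explanation of such ensembles, as $m$ grows, one third of Woodelf's table suffices for linear time, and below one sixth the time is quadratic.

For arbitrary output order, we construct ensembles with $T=\Omega(\log n)$ trees, $L$ leaves per tree and depth $D$ on which exact computation with $W$ words needs $\Omega(nmTL/W)$ reads. This holds for $m\ge4^D$ and for $W$ between $\log 2n$ and a constant fraction of $\min\{n,TL2^D\}$.

## 1 Introduction

Predictions of tree ensembles are commonly explained with Shapley values. The row being explained is called a *consumer*. In Background SHAP, features that are withheld from the model take their values from a background row, and the result is averaged over a background dataset. Both datasets may have millions of rows, so it matters whether the cost grows with their product or their sum.

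### 1.1 Time and Memory in Background SHAP

TreeSHAP (Lundberg et al. 2020) processes every pair of a consumer and a background row. It needs little memory, and its time grows as $nm$. PLTreeSHAP (Zern, Broelemann, and Kasneci 2023) replaces the product by a sum. Woodelf (Nadel and Wettenstein 2025) achieves linear time for every metric that is linear in the game. Its first step builds a frequency table with
$$K=\sum_{\text{leaves } l}2^{\operatorname{depth}(l)}\le TL2^D \tag{1}$$
entries. Once this table is stored for all trees, consumers can be explained one after another without returning to the background.

WoodelfHD (Wettenstein, Nadel, and Boker 2026) lowers the preprocessing cost per leaf from $3^D$ to $2^D$, up to polynomial factors. It holds only one leaf's table at a time, but keeps partial results for all $n$ consumers. These linear-time methods thus store either a large table or a record for every row. We ask whether that is necessary.

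Two recent papers study neighboring questions. Guha (2026) gives small-memory algorithms for Path-Dependent SHAP, which uses no background. Uribarri and Matakos (2026) bound the number of coalition evaluations needed by black-box methods. Neither gives a lower bound for algorithms that inspect the trees.

### 1.2 Paper Outline and Our Contribution

Sect. 2 defines the cost model, Sects. 3–5 state the results, and Appendices A–C prove them.

- **An exact count of the counters** (Sect. 3). For every tree shape, $(K-T)/3$ counters determine every linear metric. For Shapley values, this is the exact rank if no feature is tested twice and sibling leaves differ. It is within a factor of five for a broad class of ensembles that reuse features.
- **The time–memory curve of each ensemble** (Sect. 4). For in-order output, we give an algorithm and a lower bound that match up to $O(\log nm)$ bits and ensemble-dependent constants. The algorithm keeps only the low-order bits of each counter. It remains exact and subquadratic until about half of the bits are gone.
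- **A lower bound for any output order** (Sect. 5). On worst-case ensembles with $\Omega(\log n)$ trees and large datasets, a constant-factor reduction of the table forces time proportional to $nm$. This holds even for a single feature and leaf values in $\{0,1\}$.

We use several classical ideas. Cutting a computation into stages is due to Borodin and Cook (1982), and its combination with ranks of submatrices follows Abrahamson (1991). Storing a short summary next to read-only data is the systematic model of Gál and Miltersen (2007). Decoding a residue from a rough estimate comes from coding with side information (Wyner and Ziv 1976). Lemma 8 estimates a sum introduced by Shtarkov (1987).

## 2 Cubes, Patterns and the Cost Model

Logarithms are base 2, and the root has depth 0. An ensemble predicts the sum of its trees. Each inner node compares one real feature with a threshold, and leaf values are rational.

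For a consumer $c$, a background row $b$ and a coalition $U$ of features, the *hybrid row* agrees with $c$ on $U$ and with $b$ elsewhere. The game of $(c,b)$ maps $U$ to the prediction on this row.

A *linear metric* is a finite list of rational linear functionals of the game. Examples are all Shapley values, all Banzhaf values, and all pairwise interaction values of either kind. Let $v_j(c,b)$ be the $j$-th functional applied to the game of $(c,b)$. For a background $B$ with $m$ rows, the required outputs are
$$v_j(c,B)=\frac1m\sum_{b\in B}v_j(c,b). \tag{2}$$

Consider a node whose $k$ proper ancestors test distinct features. The *decision pattern* $p_x\in\{0,1\}^k$ records which of these ancestors send row $x$ toward the node. We use two facts from Nadel and Wettenstein (2025).

1. The hybrid row reaches the node exactly when $U$ satisfies a *cube*, that is, a conjunction of literals. The cube is unsatisfiable unless $p_c\lor p_b=1^k$. When $p_c\lor p_b=1^k$, it has a positive literal wherever only $p_c$ is 1, and a negative literal wherever only $p_b$ is 1.
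2. In a satisfiable cube, each positive variable has nonzero Shapley and Banzhaf values. Each pair of positive variables has nonzero interaction values of both kinds.

**Lemma 1.** *Let $\kappa$ be a $2^k\times2^k$ matrix with $\kappa[p,p']\ne0$ exactly when $p\lor p'=1^k$. Then $\kappa$ is invertible.*

*Proof.* Complement the column labels. An entry is now nonzero exactly when its column label is a subset of its row label. Ordering the labels by size makes the matrix triangular with a nonzero diagonal. ∎

**Definition 1 (Algorithm with $S$ Bits).** The algorithm has a state of $S$ bits. It has free access to the ensemble, the consumers, the step number and a random string. In each step it reads one entry of $B$ of its choice, updates its state, and may emit labeled outputs. Emitted outputs cannot be read or revised.

The algorithm has *error* $\varepsilon$ if, on every input, with probability at least $2/3$, it emits each required value once and within additive error $\varepsilon$. It is *exact* if $\varepsilon=0$. It is *in-order* if it finishes each consumer before starting the next. Its cost is its worst-case number of reads.

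Computation between reads is free. A lower bound on reads therefore bounds the running time of any program with this much writable memory, including writable disk.

## 3 Background Rank

**Definition 2 (Background Rank).** Let $V$ be the real vector space spanned by the constant function 1 and the functions $b\mapsto v_j(c,b)$, over all $j$ and $c$. The *background rank* of the ensemble and metric is $R=\dim V-1$.

Thus $R$ sums over the background determine all explanations. Call an ensemble *read-once* if each feature is tested by at most one node in the whole ensemble.

**Theorem 2.** *For every ensemble and linear metric, $R\le(K-T)/3$. Suppose further that the metric is all Shapley values or all Banzhaf values, and that sibling leaves always have different values.*

*(a) If the ensemble is read-once, then $R=(K-T)/3$.*

*(b) If every tree has depth at least 2, no feature repeats along a path, and no two nodes have the same feature and threshold, then $R\ge(K-T)/15$.*

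For example, 100 complete trees of depth 6 have $K=409{,}600$ and $R\le136{,}500$. Part (b) shows that a large rank does not require many features. It applies to ensembles with only $D$ features, one per level.

## 4 The Time–Memory Curve

Let $1,g_1,\dots,g_R$ be an integer-valued basis of $V$, and put $\sigma_i=\sum_{b\in B}g_i(b)$. A random sample of $B$ reveals the leading bits of $\sigma_i$, so those bits need not be stored. Alg. 1 keeps only a residue of each sum and recovers the rest when needed. Appendix B sets the rounding step $q$, the modulus $M$ and the sample size $t$. For exact values, $q=1$.

> **Algorithm 1: Background SHAP from Residues**
>
> 1. For each $i$, scan $B$ and store $r_i=\lfloor\sigma_i/q\rfloor\bmod M$.
> 2. Draw a short seed that specifies $t$ sample positions.
> 3. For each consumer and each of its outputs, loop over $i=1,\dots,R$:
>    - compute an estimate $\hat\sigma_i$ from the sample;
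>    - let $y_i$ be the integer nearest to $\hat\sigma_i/q$ with $y_i\equiv r_i \pmod M$;
>    - add the contribution of $\sigma_i$ to the output, using $qy_i$ in its place.

Our main theorem shows that this algorithm is essentially optimal for each ensemble. Define
$$\delta=\max\{\varepsilon,1/m\},\qquad \rho(S)=\min\{m,\ \delta^{-2}4^{-S/R}\}. \tag{3}$$
A subscript $E$ marks constants that depend on the ensemble and metric.

**Theorem 3.** *Fix an ensemble and a linear metric with $R\ge1$. Let $n\ge R$, $m\ge2$, $S\ge0$ and $0\le\varepsilon\le1$.*

*(a) Some in-order algorithm with error $\varepsilon$ uses $S+O(\log nm)+O_E(1)$ bits and $O_E\big(m+n+n\rho(S)\big)$ reads.*

*(b) Every in-order algorithm with error $\varepsilon$ and $S$ bits makes at least*
$$\Omega_E\big(n\,\rho(S+\log 6nm)\big)-O_E(n)$$
*reads.*

The algorithm performs $O_E(1)$ word operations per read and per output, so the theorem also describes running time. The logarithmic slack in memory changes $\rho$ by a factor of at most $(nm)^{O(1/R)}$.

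At $S=0$, Formula 3 gives the cost of plain sampling or of a full scan. At $S=R\log m$, it gives constant cost per consumer, as in Woodelf. Once the cost is below a full scan, each further bit per counter divides it by four.

The quadratic end of the curve holds with explicit constants.

**Corollary 4.** *Consider all Shapley values, or all Banzhaf values, of a read-once ensemble of depth $D\ge1$ whose sibling leaves differ. Let $R=(K-T)/3$ and $n\ge2^D$. If*
$$S+\log 6nm\le R\left(\tfrac12\log\tfrac mR-3\right),$$
*then every exact in-order algorithm with $S$ bits makes more than $\lfloor n/2^D\rfloor\lfloor m/2\rfloor$ reads.*

| Memory $S=\gamma(K-T)\log m$ | Reads per consumer, $\rho(S)$ |
|---|---|
| $\gamma\ge1/3$ | at most a constant |
| $1/6\le\gamma\le1/3$ | $m^{2-6\gamma}$ |
| $\gamma\le1/6$ | $m$ |

*Table 1: Exact in-order computation for the ensembles of Corollary 4, with the slack stated in Theorem 3. Woodelf's frequency table, with counters of $\log m$ bits, corresponds to $\gamma\approx1$.*

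## 5 Beyond In-Order Output

Theorem 3 needs its assumption on the order. A fixed ensemble distinguishes only finitely many kinds of consumer, and an algorithm free to reorder could handle one kind at a time. However, the number of kinds can grow exponentially with $T$. The next theorem shows that $O(\log n)$ trees already prevent any substantial gain from reordering.

**Theorem 5.** *Let $\max\{16,2D\}\le L\le2^D$, $T\ge3\log 2n$ and $m\ge4^D$. Suppose that*
$$\log 2n\le W\le 2^{-17}\min\{n,\,TL2^D\}.$$
*There is an ensemble with at most $T$ trees, at most $L$ leaves per tree, depth $D$, $O(TL)$ features and leaf values in $\{0,1\}$, together with $n$ consumers, for which the following holds. Every exact algorithm with $W\log m$ bits that outputs the Shapley value of one designated feature for all consumers, in any order, makes*
$$\Omega\!\left(\frac{nmTL}{W}\right)$$
*reads. The implied constant is absolute. The same holds for the Banzhaf value, and for either interaction value of one designated pair.*

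Running the transform of WoodelfHD on batches of consumers nearly matches this bound.

**Proposition 6.** *Suppose that $m\ge TL2^D$, $n\le m^{O(1)}$, every feature is used, and the input numbers are integers of $O(\log m)$ bits. For $W\ge2^D$, all exact Shapley or Banzhaf values can be computed with $O(W\log m)$ bits in time*
$$O\big((n+m+nm/W)\,TLD^2\big).$$
*If $W\ge TL2^D$, the term $nm/W$ can be dropped.*

Where both statements apply, they differ by a factor of $O(D^2)$. For large $n$ and $m$, they also show an abrupt change. With $O(TL2^D)$ words the time is linear in $n+m$, while with a small constant fraction of $TL2^D$ words it is $\Omega(nm/2^D)$.

Wettenstein, Nadel, and Boker (2026) ask for an algorithm that is linear in $n+m$ and polynomial in $D$. Theorem 5 rules this out when the working memory is polynomial in $T$, $L$, $D$ and $\log nm$. It says nothing about algorithms that may store a record for every row.

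## 6 Conclusion

For in-order explanation of a fixed ensemble, the background rank governs the exchange between memory, accuracy and time. Two thirds of Woodelf's counters are always redundant. On read-once ensembles with distinct sibling leaves, about half of the remaining bits can be exchanged for time, and beyond that point exact computation is quadratic again.

For arbitrary output order, we locate the worst-case threshold up to a constant factor, given $\Omega(\log n)$ trees. We leave that constant open.

## Appendix A. Background Rank – With Proofs

*Proof of Theorem 2.* For an inner node $u$, let $o_u(b)\in\{0,1\}$ be the outcome of its test on $b$. A *path monomial ending at $u$* is the product of $o_u$ with the outcomes of some subset of the proper ancestors of $u$. The number of such choices is
$$R^*=\sum_{\text{inner }u}2^{\operatorname{depth}(u)}.$$

A tree consisting of one leaf contributes 1 to $K$ and 0 to $R^*$. Splitting a leaf of depth $k$ increases $K$ by $2\cdot2^{k+1}-2^k=3\cdot2^k$ and increases $R^*$ by $2^k$. Hence $K=T+3R^*$.

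**Upper bound.** By linearity, $v_j(c,b)$ is a sum over leaves. Each summand depends on $b$ only through the outcomes on one path, so it is a multilinear polynomial in those outcomes. Thus $V$ lies in the span of 1 and the path monomials, and $R\le R^*$.

**Independence.** In both (a) and (b), all tests are distinct and no feature repeats on a path. On a single feature, the constant 1 and the indicators of distinct thresholds are linearly independent. Products with one such factor per feature are therefore independent too. The constant 1 and the path monomials are distinct products of this form. It remains to count the path monomials that lie in $V$.

Call an inner node *terminal* if both its children are leaves. Let $u$ be terminal, with feature $i$ and depth $k$. Let $\Delta\ne0$ be its leaf value for outcome 1 minus its leaf value for outcome 0.

For patterns $p,p'$ on the proper ancestors of $u$, take their cube and add the positive literal of feature $i$. Let $\kappa[p,p']$ be the Shapley or Banzhaf value of $i$ in the resulting cube. By Facts 1 and 2 and Lemma 1, $\kappa$ is invertible.

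**Part (a).** Only $u$ tests feature $i$. Adding $i$ to a coalition changes the prediction by $\Delta(o_u(c)-o_u(b))$ if the hybrid row reaches $u$, and by zero otherwise. Hence
$$v_i(c,b)=\Delta\,\big(o_u(c)-o_u(b)\big)\,\kappa[p_c,p_b]. \tag{4}$$
Every pair $(p_c,o_u(c))$ is realized by some consumer. Since $\kappa$ is invertible, $V$ contains both $o_u(b)h(p_b)$ and $(1-o_u(b))h(p_b)$ for every function $h$. So $V$ contains every function of the outcomes at $u$ and its ancestors.

Every inner node is terminal or is an ancestor of a terminal node. All path monomials therefore lie in $V$, and $R=R^*$.

**Part (b).** Fix a pattern $p$. Choose two consumers $c,c'$ with this pattern that differ only in feature $i$, so that $o_u(c)=1$, $o_u(c')=0$, and all other tests agree. This is possible because the thresholds on feature $i$ are distinct.

The two games differ by $\Delta$ when $i$ participates and the hybrid row reaches $u$. Otherwise they agree. Hence
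$$v_i(c,b)-v_i(c',b)=\Delta\,\kappa[p,p_b].$$
By invertibility, $V$ contains every function of $p_b$. It thus contains all path monomials that end at non-terminal nodes.

Every terminal node has a non-terminal parent. A parent of depth $k$ contributes $2^k$ to $R^*$, and its terminal children together contribute at most $4\cdot2^k$. Hence $R\ge R^*/5$. ∎

## Appendix B. The Time–Memory Curve – With Proofs

### B.1 The Algorithm

*Proof of Theorem 3(a).* Since $\rho(R\log m)\le1$, we may assume $S\le R\log m$.

The function $v_j(c,b)$ is rational and depends only on the test outcomes of $c$ and $b$. So an integer-valued basis $1,g_1,\dots,g_R$ exists. Each output has the form
$$x_0+\frac1m\sum_{i=1}^Rx_i\sigma_i,$$
where the rational vector $x$ comes from a finite set determined by the ensemble and metric. Let $A\ge1$ bound every $|g_i(b)|$ and every $\sum_{i\ge1}|x_i|$. Set
$$q=\max\{1,\lfloor\varepsilon m/A\rfloor\},\qquad M=2^{\lfloor S/R\rfloor+2},\qquad t=\left\lceil\frac{192RA^2m^2}{q^2M^2}\right\rceil.$$
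Then $q\ge\delta m/(2A)$, so $t=O_E(1+\delta^{-2}4^{-S/R})$.

If $t>m$, recompute each $\sigma_i$ by a full scan whenever it is needed. This meets the claimed bound.

Otherwise, fix a prime $\pi\in[m,2m]$, and draw $a,a'$ uniformly and independently from $\mathbb Z_\pi$. The positions $a+ja'\bmod\pi$, for $1\le j\le t$, are uniform and pairwise independent. Number the rows from 0, and treat $g_i$ as zero at positions $m$ and above. Let $\hat\sigma_i$ be $\pi/t$ times the sum of $g_i$ over the sample.

This estimate has mean $\sigma_i$ and variance at most $4m^2A^2/t$. Chebyshev's inequality gives
$$\Pr\big[|\hat\sigma_i-\sigma_i|\ge qM/4\big]\le\frac{64m^2A^2}{tq^2M^2}\le\frac1{3R}.$$
So with probability at least $2/3$, for all $i$,
$$\big|\hat\sigma_i/q-\lfloor\sigma_i/q\rfloor\big|<M/4+1\le M/2.$$
On this event, Alg. 1 recovers $y_i=\lfloor\sigma_i/q\rfloor$. All consumers share one sample, so every output then has error at most $A(q-1)/m\le\varepsilon$.

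The residues take at most $S+2R$ bits. The sums are processed one at a time. The remaining memory therefore consists of an absolute constant number of indices and accumulators, together with $O_E(1)$ test outcomes. Step 1 makes $O_E(m)$ reads, and each consumer needs $O_E(t)$ more. ∎

### B.2 Two Lemmas

**Lemma 7 (Stages; after Borodin and Cook).** *Fix the consumers, a distribution on $B$, and integers $1\le s\le n$ and $t\ge1$. Declare some lists of outputs to be* large. *Suppose that:*

1. *whenever the output of a successful run is cut into $s$ consecutive pieces, some piece is large;*
2. *every deterministic procedure with $t$ reads emits a large list of correct outputs with probability at most $2^{-S}/(2n)$.*

*Then an algorithm with $S$ bits makes more than $st$ reads.*

*Proof.* Suppose it makes at most $st$ reads. Fix its random string so that it succeeds with probability at least $2/3$ over $B$. Pad each run to $s$ stages of $t$ reads.

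A stage number and a starting state define a deterministic procedure with $t$ reads. There are at most $s2^S$ such procedures. On every successful input, one of them emits a large correct list. The success probability is therefore at most $s2^S\cdot2^{-S}/(2n)\le1/2$, a contradiction. ∎

**Lemma 8 (Guessing the Counts).** *Draw $\theta$ uniformly from the probability simplex on $\{0,\dots,R\}$. Given $\theta$, draw $m$ independent symbols from it. A deterministic procedure adaptively reads at most $t$ symbols, where $1\le t\le m/2$, and guesses how often each symbol occurs among all $m$. It succeeds with probability at most*
$$3m\left(\frac{30R(R+t)}{m^2}\right)^{R/2}.$$

*Proof.* We may assume that it reads exactly $t$ distinct positions. Fix a sequence of answers in which symbol $j$ occurs $s_j$ times. This sequence determines the positions read, and the guessed counts for the unread positions.

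Given $\theta$, the sequence has probability $\prod_j\theta_j^{s_j}\le\prod_j(s_j/t)^{s_j}$, where $0^0=1$. The unread counts are conditionally independent of it. By the Dirichlet integral, their unconditional distribution is uniform on $\binom{m-t+R}{R}\ge(m/2R)^R$ possibilities. Summing over answer sequences, the success probability is at most
$$\left(\frac{2R}m\right)^R\cdot\frac{t!\,e^t}{t^t}\sum_{s_0+\dots+s_R=t}\ \prod_{j=0}^R\frac{s_j^{s_j}e^{-s_j}}{s_j!}. \tag{5}$$

Stirling's bounds give $t!\,e^t/t^t\le e\sqrt t$ and, for $s\ge1$,
$$\frac{s^se^{-s}}{s!}\le\frac1{2\sqrt s}\le\binom{2s}s4^{-s}.$$
The two outer expressions both equal 1 at $s=0$. The right one is the coefficient of $x^s$ in $(1-x)^{-1/2}$. The sum in Formula 5 is therefore at most $x^{-t}(1-x)^{-(R+1)/2}$ for every $x\in(0,1)$.

At $x=t/(t+R)$, this is at most $e^R(1+t/R)^{(R+1)/2}$. Hence Formula 5 is at most
$$e\sqrt{t(1+t/R)}\left(\frac{4e^2R(R+t)}{m^2}\right)^{R/2}.$$
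The first factor is at most $3m$, and $4e^2<30$. ∎

### B.3 The Lower Bound

*Proof of Theorem 3(b).* Choose $\nu\le n$ consumers whose output functions, together with 1, span $V$. This is possible with $\nu\le R$. Call this list a *round*. The consumer data consists of $s=\lfloor n/\nu\rfloor$ rounds, followed by arbitrary rows.

A list of outputs is large if it contains all outputs of some round. For an in-order algorithm, $s-1$ cuts leave some round intact. So condition 1 of Lemma 7 holds.

Choose output functions $g_1,\dots,g_R$ of a round that form a basis of $V$ together with 1. By linear independence, there are rows $b_0,\dots,b_R$ for which the matrix
$$J_{ij}=g_i(b_j)-g_i(b_0),\qquad 1\le i,j\le R,$$
is invertible. Draw $B$ as in Lemma 8, with symbol $j$ standing for row $b_j$. Reading an entry reveals at most the symbol of one row. If $b_j$ occurs $N_j$ times, the output belonging to $g_i$ is
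$$g_i(b_0)+\frac1m\sum_{j=1}^RJ_{ij}N_j.$$

Since $J$ is invertible, the outputs of a correct round confine each $N_j$ to an interval of length $O_E(\varepsilon m)$. They leave at most $(A'\delta m)^R$ possible count vectors, for some constant $A'=O_E(1)$. When $\varepsilon=0$, we can take $A'=1$.

By Lemma 8 and a union bound over these candidates, a procedure with $1\le t\le m/2$ reads emits a correct round with probability at most
$$3m\big(30A'^2\delta^2R(R+t)\big)^{R/2}.$$
Put $\lambda=(S+\log 6nm)/R$ and
$$t=\min\left\{\left\lfloor\frac m2\right\rfloor,\ \left\lfloor\frac{4^{-\lambda}}{30A'^2\delta^2R}\right\rfloor-R\right\}. \tag{6}$$
If $t\ge1$, the probability above is at most $3m2^{-\lambda R}=2^{-S}/(2n)$. Lemma 7 then gives more than $\lfloor n/\nu\rfloor t$ reads. If $t\le0$, the number of reads is trivially at least $\lfloor n/\nu\rfloor t$.

Finally, Formula 6 gives $t\ge\Omega_E\big(\rho(S+\log6nm)\big)-R-1$, and $\lfloor n/\nu\rfloor=\Theta_E(n)$. ∎

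*Proof of Corollary 4.* For each $(a_0,\dots,a_{D-1})\in\{0,1\}^D$, take a consumer whose outcome at every node of depth $j$ is $a_j$. Such a consumer exists because the ensemble is read-once. These consumers realize every pair $(p_c,o_u(c))$ in Formula 4. They therefore form a round with $\nu=2^D$.

We have $A'=1$ and $\delta=1/m$. The hypothesis gives $4^{-\lambda}\ge64R/m$, and in particular $R\le m/64$. The second term in Formula 6 is then at least $2m-R$, so $t=\lfloor m/2\rfloor$. ∎

## Appendix C. Arbitrary Output Order – With Proofs

The algorithm may now choose which consumers to answer together. We therefore need a consumer set in which *every* subset of a suitable size has large rank.

**Lemma 9.** *Let $Q\ge3\log2n$ be an integer, let $P\ge16$ be a power of two, and put $N=QP$. There are $n$ vectors in $(\mathbb R^P)^Q$, each with a standard unit vector in every block, such that any $N/2$ of them have rank at least $N/4$.*

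*Proof.* Choose all the unit vectors uniformly and independently. Put $k=N/2$, and fix a subspace $X$ of dimension at most $k$.

Consider the vectors of $X$ that vanish on the first $q-1$ blocks, and let $k_q$ be the dimension of their projection onto block $q$. Then $\sum_qk_q=\dim X$.

Once the first $q-1$ blocks are fixed, the possible $q$-th blocks of vectors in $X$ form an affine space of dimension $k_q$, or the empty set. Such a space contains at most $k_q+1$ standard unit vectors. By the AM–GM inequality, a random vector lies in $X$ with probability at most
$$\prod_{q=1}^Q\frac{k_q+1}P\le\left(\frac12+\frac1P\right)^Q\le\left(\frac9{16}\right)^Q.$$

If $k$ vectors have rank below $k/2$, then at least $k/2$ of them lie in the span of their predecessors. Take a union bound over the $k$ vectors and these positions. The failure probability is at most
$$n^k2^k(9/16)^{Qk/2}=\big(2n(3/4)^Q\big)^k<1,$$
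because $(3/4)^3<1/2$. ∎

*Proof of Theorem 5.*

**Step 1: The ensemble.** Put
$$Q=\lceil3\log2n\rceil,\qquad d=D-4,\qquad \ell=\lfloor\log(L/16)\rfloor\le d.$$
There are $Q$ blocks of $2^{\lfloor\log(T/Q)\rfloor}$ trees each. A tree in block $q$ performs the following tests.

1. It tests two binary features $z_1,z_2$, shared by all trees. Only the value 1 continues.
2. It tests binary features $y_{q,1},\dots,y_{q,d}$. On the first $d-\ell$ of these, only the value 1 continues. On the last $\ell$, both values continue.
3. Each of the $2^\ell$ resulting branches ends in a *gadget* $g$. The gadget tests $x_q\ge j_g$ and then a private binary feature $u_g$. Its leaf has value 1 when $x_q\ge j_g$ and $u_g=1$.

All other leaves have value 0. Each tree has depth $D$ and at most $D+3L/16\le L$ leaves.

Let $\Gamma$ be the number of gadgets in a block. It is a power of two, and $TL/64\le Q\Gamma\le TL$. The thresholds $j_g$ number the gadgets of each block from 1 to $\Gamma$. Let $\alpha_g\in\{0,1\}^d$ be the values of the $y$-features that lead to $g$. The designated feature is $z_1$, and the designated pair is $(z_1,z_2)$.

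**Step 2: The parameters.** Let $P$ be the least power of two with $N=QP\ge64W$. Since $Q\le4W$, we have $P\ge16$ and $N\le128W$. The upper bound on $W$ gives $N\le n$ and
$$N\le TL2^D/1024\le Q\Gamma2^d.$$
Set $H=2^h=\min\{P,2^d\}$ and $G=P/H$. Then $G$ divides $\Gamma$. Divide the gadgets of each block into $G$ equal *classes*, where $g$ has class $e_g=\lceil j_gG/\Gamma\rceil$.

**Step 3: The consumers.** A consumer is specified by a pair $(s_q,a_q)\in\{1,\dots,G\}\times\{0,1\}^h$ for each block. Its features are
$$z_1=z_2=1,\qquad y_q=(a_q,1^{d-h}),\qquad x_q=s_q\Gamma/G,\qquad u_g=0.$$
There are $P$ possible pairs in each block. So a consumer $c$ corresponds to a vector $\psi(c)$ of the kind in Lemma 9. Use the $n$ consumers given by that lemma.

**Step 4: The background.** Put $\mu=\lfloor m/H\rfloor$. Since $m\ge4^D$ and $H\le2^{D-4}$, we have $\mu\ge8\sqrt m$. For each $\beta\in\{0,1\}^h$, include $\mu$ rows with
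$$z_1=z_2=0,\qquad y_q=(\beta,0^{d-h}),\qquad x_q=0,$$
in which all the entries $u_g$ are independent fair bits. Any remaining rows are all zero, and their games vanish.

The *cell* $(g,\beta)$ consists of the $\mu$ entries $u_g$ in the rows for $\beta$. Let $X_{g,\beta}$ be their sum.

By Fact 1, the cube of the nonzero leaf of gadget $g$ is satisfiable exactly when three conditions hold:

- $s_q\ge e_g$;
- the background row has $u_g=1$;
- for every $j\le h$, at least one of $a_{q,j}$ and $\beta_j$ equals $\alpha_{g,j}$.

In that case $z_1$ and $z_2$ occur positively in the cube. The required output $v(c,B)$ thus satisfies
$$m\,v(c,B)=\sum_q\ \sum_{g\text{ in block }q}\ \sum_\beta\mathbf 1[s_q\ge e_g]\ \kappa_g[a_q,\beta]\ X_{g,\beta}. \tag{7}$$
By Fact 2, for each of the four metrics, $\kappa_g[a_q,\beta]$ is nonzero exactly when the third condition holds. Relabel the rows and columns of $\kappa_g$ by their agreement with $\alpha_g$. Lemma 1 then shows that $\kappa_g$ is invertible.

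**Step 5: One stage.** Let $k=N/2$. A list of outputs is large if it covers at least $k$ consumers. Consider a deterministic procedure with
$$t=\lfloor Q\Gamma H\mu/16\rfloor$$
reads. Fix a sequence of answers on which it emits a large list, and fix $k$ consumers in that list. Given these answers, the unread bits are still independent and fair.

Call a cell *exposed* if more than half of its bits were read. At most $2t/\mu\le Q\Gamma H/8$ cells are exposed. From each class in each block, select a gadget with the fewest exposed cells. The selected gadgets have $QGH=N$ cells. Each class contains $\Gamma/G$ gadgets, so at most $N/8$ of the selected cells are exposed.

Restrict the coefficients in Formula 7 to the selected cells. In block $q$ they are given by the $P\times P$ matrix with entries
$$\mathbf 1[s\ge e]\ \kappa_{g(e)}[a,\beta],$$
where $(s,a)$ labels the row, $(e,\beta)$ labels the column, and $g(e)$ is the selected gadget of class $e$. This matrix is block triangular with invertible diagonal blocks.

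The coefficient vector of consumer $c$ is therefore $\psi(c)\Phi$, for one invertible $N\times N$ matrix $\Phi$. By Lemma 9, the $k$ consumers give a matrix of rank at least $N/4$. Deleting the exposed columns leaves rank at least $r=N/8$.

Choose $r$ linearly independent unexposed columns, and condition on all bits outside their cells. At most one value of the vector of these $r$ cell sums makes all $k$ outputs correct. The sums are independent, and each contains at least $\mu/2$ unread bits. A sum of $w$ fair bits takes any given value with probability at most $w^{-1/2}$. The outputs are therefore correct with probability at most
$$(\mu/2)^{-r/2}\le m^{-N/32}\le m^{-2W}\le\frac{2^{-W\log m}}{2n}.$$
The last step uses $2n\le2^W\le m^W$.

**Step 6: All stages.** If the output is cut into $\lfloor n/k\rfloor$ pieces, some piece is large. Lemma 7 now gives more than $\lfloor n/k\rfloor t$ reads. Since $k\le\min\{n,64W\}$, $Q\Gamma\ge TL/64$ and $H\mu\ge m/2$, this is $\Omega(nmTL/W)$. ∎

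*Proof of Proposition 6.* As in WoodelfHD, merge the tests of each feature along a path into one pattern bit, and view patterns as sets of features. Fix a leaf and a feature $i$ on its path. Let $f[p]$ count the background rows with pattern $p$. Let $\chi_U$ be the cube that is positive on $U$ and negative on the other features of the path.

The hybrid row for $U$ reaches the leaf exactly when $U\subseteq p_c$ and $\overline U\subseteq p_b$, with complements taken among the features of the path. Up to the leaf value and the factor $1/m$, the leaf therefore contributes
$$s[p_c]=\sum_{U\subseteq p_c}v_i(\chi_U)\sum_{p\supseteq\overline U}f[p].$$
One superset-sum transform and one subset-sum transform compute the whole table $s$. Including the scan that builds $f$, this takes $O(2^D)$ words and time $O((m+2^D)D)=O(mD)$.

A nonzero Shapley value of such a cube equals $\pm\int_0^1x^a(1-x)^{a'}dx$ with $a+a'<D$. It becomes an integer when multiplied by $\operatorname{lcm}(1,\dots,D)=2^{O(D)}$. Banzhaf values become integers when multiplied by $2^D$. So all numbers have $O(\log m)$ bits.

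Process one feature at a time, with the consumers in batches of $W$. For each batch and each leaf whose path contains the feature, build $s$ and add its entries to the batch's accumulators. There are at most $TLD$ pairs of a leaf and a feature on its path. The total time is
$$O\big(TLD^2\,(m\lceil n/W\rceil+n)\big).$$
Finding the relevant leaves costs $O((TL)^2\lceil n/W\rceil)$, which is absorbed because $m\ge TL$.

If $W\ge TL2^D$, keep the leaves and tables of the current feature in memory. Each table is then built only once, and the time is $O((n+m)TLD^2)$. ∎
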